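# Boosting with Multiple Sources: How Weak Can the Weak Learners of MultiBoost Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

MultiBoost (Cortes, Mohri, Storcheus and Suresh, 2021) learns from $p$ sources by repeatedly adding the best domain-weighted base classifier of the source with the largest loss. It was designed for weak learners with any error $\epsilon<1/2$. We show that this rule needs error about $1/p$, even when the sources share a labeling function and the domain classifier is exact.

For $p\ge3$ and $\epsilon>1/p$, we construct a problem on which the worst-source error stays above $0.49$ for every sequence of step sizes, with the exponential or the logistic loss. With any constant step size, every point is eventually misclassified. Conversely, with the exponential loss and exact expectations, a sufficiently small constant step gives linear convergence whenever $\epsilon<1/(p+1)$. For $p\ge10^{12}$, an unoptimized constant, it does so whenever $\epsilon<1/p$, so the critical error is then exactly $1/p$. We also show, with exact expectations, that the selected directions can always be combined into a descent direction below $1/(p+1)$, and that this threshold is exact for every $p\ge2$.

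## 1 Introduction

With a single source, any weak learner whose error is bounded away from $1/2$ can be boosted (Schapire, 1990; Freund and Schapire, 1997). Cortes et al. (2021) proposed an extension to $p$ sources, in which the predictor must be accurate on every mixture of the sources. Their predictors, called Q-ensembles, multiply each base classifier of source $k$ by the probability $\mathsf Q(k|x)$ that $x$ came from that source. Their algorithm, MultiBoost, applies coordinate descent to $F=\max_kF_k$, where $F_k$ is the surrogate loss of source $k$.

They prove that weak learning gives each worst source a coordinate that decreases its own loss. They then take it as an additional hypothesis that such a coordinate decreases $F$. Their convergence theorem concerns two smooth variants of the objective, which leaves open when the rule of MultiBoost itself boosts.

We answer this question in terms of the error $\epsilon$ of the weak learners. The table summarizes the results, for a common labeling function, an exact $\mathsf Q$ and exact expectations.

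| Property | Always holds if | Can fail if |
|---|---|---|
| The selected coordinate decreases $F$ | | $\epsilon>0$ |
| A combination of the worst sources' best coordinates decreases $F$ | $\epsilon<\frac1{p+1}$ | $\epsilon>\frac1{p+1}$ |
| Some step sizes drive the error to zero (exponential loss) | $\epsilon<\frac1{p+1}$, or $\epsilon<\frac1p$ and $p\ge10^{12}$ | $\epsilon>\frac1p$ |

Coordinate descent is known to stall on non-smooth objectives (Tseng, 2001), and the first row is an instance of this. The main result is the last row, where the obstruction is different. It persists when $F$ is allowed to increase, does not depend on how ties are broken, and also occurs with high probability on large finite samples. The last two rows together show that, for large $p$, there is a range of errors in which MultiBoost converges although it may have to increase its objective on the way.

Piratla et al. (2022) observed that training on the worst group can harm the other groups. To our knowledge, neither a threshold for this effect in boosting nor a convergence guarantee for the rule of MultiBoost was known. Appendix A discusses earlier work further.

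Section 2 describes the scenario and Section 3 states the results. The proofs are in the appendix.

## 2 Learning scenario

There are $p\ge2$ source distributions $\mathcal D_1,\dots,\mathcal D_p$ on a set $\mathcal X$, with a common labeling function $y\colon\mathcal X\to\{-1,+1\}$. The error of $f\colon\mathcal X\to\mathbb R$ on a distribution $\mathcal D$ is $\mathcal L(\mathcal D,f)=\mathbb P_{\mathcal D}[yf\le0]$. Its largest error on a mixture of the sources is $\max_k\mathcal L(\mathcal D_k,f)$.

### 2.1 Form of the predictors

Let $\mu=\sum_k\mathcal D_k$ and $Q_k=\mathsf Q(k|\cdot)=d\mathcal D_k/d\mu$, so that $\sum_kQ_k=1$. Source $k$ has a finite set $\mathcal H_k$ of base classifiers with values in $[-1,1]$. A *Q-ensemble* is a non-negative linear combination of functions $Q_kh$ with $h\in\mathcal H_k$.

### 2.2 Weak learning assumption

For $\epsilon<1/2$, a problem satisfies $\mathrm{WL}(\epsilon)$ if, for every $k$ and every distribution $\mathcal D$ with a density with respect to $\mathcal D_k$, some $h\in\mathcal H_k$ has $\frac12(1-\mathbb E_{\mathcal D}[yh])\le\epsilon$.

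All our counterexamples have finite $\mathcal X$. There, $\mathrm{WL}(\epsilon)$ implies the assumption of Cortes et al. (2021), with edge $\gamma=\frac12-\epsilon$, on every sample.

### 2.3 Algorithm

Throughout, $\Phi(u)$ is either $e^u$ or $\log(1+e^u)$. For a Q-ensemble $f$, let $w=\Phi'(-yf)$ and define

$$F_k(f)=\mathbb E_{\mathcal D_k}[\Phi(-yf)],\qquad F(f)=\max_kF_k(f),\qquad \mathcal K(f)=\{k:F_k(f)=F(f)\}.$$

The *score* of $h\in\mathcal H_k$ is the rate at which $F_k$ decreases along $Q_kh$:

$$G_k(f,h)=\mathbb E_{\mathcal D_k}[w\,Q_k\,yh]=\int w\,Q_k^2\,yh\,d\mu. \tag{1}$$

MultiBoost starts from $f_0=0$. At round $t$, it selects the pair $k\in\mathcal K(f_{t-1})$, $h\in\mathcal H_k$ with the largest score, and sets $f_t=f_{t-1}+\eta_tQ_kh$. Cortes et al. (2021) choose $\eta_t$ by line search on $F$. We allow any step sizes $\eta_t\ge0$.

We call this the *population version*. In the *sample version*, each expectation over $\mathcal D_k$ is replaced by an average over $m_k$ independent examples, and $Q_k$ remains exact. The score is then the quantity $\frac{Z_{t,k}}{m_k}[1-2\epsilon_{t,k,r}]$ of the original pseudocode. Statements refer to the population version unless we say otherwise.

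A maximizer of $G_k(f,\cdot)$ is a *best response* of source $k$. Applying $\mathrm{WL}(\epsilon)$ to the distribution proportional to $wQ_k\,d\mathcal D_k$ shows that, for a best response $h$, the function $u=yh$ satisfies

$$\int w\,Q_k^2\,\frac{1-u}2\,d\mu\le\epsilon\int w\,Q_k^2\,d\mu. \tag{2}$$

## 3 Theoretical analysis

The square in (1) is the source of the difficulty. A step along $Q_kh$ moves the margin of $x$ in proportion to $Q_k(x)$, but the score counts $x$ in proportion to $Q_k(x)^2$. A source thus undercounts the harm it does to points that it shares with others, and this harm accumulates over the sources.

### 3.1 Descent directions

No positive weak-learning error guarantees that a single coordinate makes progress.

**Proposition 1.** *For every $p\ge2$ and $\epsilon\in(0,\frac12)$, there is a finite problem satisfying $\mathrm{WL}(\epsilon)$ in which each source $k$ has a unique best response $b_k$ at $f=0$, and $F(\eta Q_kb_k)>F(0)$ for all $k$ and all $\eta>0$.*

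On this problem, line search never leaves $f=0$. A natural repair is to update all the worst sources together. The next theorem determines when this yields descent.

**Theorem 1.** *Let $p\ge2$.*

1. *Assume $\mathrm{WL}(\epsilon)$ with $\epsilon<\frac1{p+1}$. For every Q-ensemble $f$ and all best responses $h_k$, $k\in\mathcal K(f)$, there are $a_k\ge0$ such that $F$ has a negative directional derivative at $f$ along $\sum_{k\in\mathcal K(f)}a_kQ_kh_k$.*
2. *For every $\epsilon\in(\frac1{p+1},\frac12)$, there is a finite problem satisfying $\mathrm{WL}(\epsilon)$, with unique best responses $b_k$ at $f=0$, such that $F(\sum_ka_kQ_kb_k)>F(0)$ for every non-zero $a\ge0$.*

### 3.2 Lower bound for all step sizes

Another repair is to give up monotonicity, for example by using a constant or decreasing learning rate. Above $1/p$, no such choice helps.

**Theorem 2.** *For every $p\ge3$ and $\epsilon\in(\frac1p,\frac12)$, there is a finite problem satisfying $\mathrm{WL}(\epsilon)$, with $\{-1,+1\}$-valued base classifiers, on which the following hold for all step sizes $\eta_t\ge0$ and all ways of breaking ties.*

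1. *At every round, $\max_k\mathcal L(\mathcal D_k,f_t)>0.49$.*
2. *If $\sup_t\eta_t<\infty$ and $\sum_t\eta_t=\infty$, then $y(x)f_t(x)\to-\infty$ for every $x\in\mathcal X$.*

*There is a constant $C(p,\epsilon)$ such that, if $\min_km_k\ge C(p,\epsilon)\log\frac2\delta$, then with probability at least $1-\delta$ both statements also hold for the sample version, simultaneously for all step sizes.*

The problem is easy in other respects. Each $\mathcal H_k$ consists of the decision stumps on a set of binary features, and a plain majority vote of the features common to all sources makes no mistakes.

### 3.3 Matching convergence guarantees

In this subsection $\Phi=\exp$. We consider two regimes, each with a gap $\beta>0$ and a constant $\kappa$:

- **(I)** $\epsilon<\frac1{p+1}$, with $\beta=1-(p+1)\epsilon$ and $\kappa=0$.
- **(II)** $\epsilon<\frac1p$ and $p\ge10^{12}$, with $\beta=1-p\epsilon$ and $\kappa=8/p^2$.

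By Theorem 1, $F$ cannot serve as a potential throughout regime (II). We therefore discount the loss of widely shared points. Let $\varphi$ be the indicator of $\{x:\max_kQ_k(x)\le400/p\}$, and put

$$\widetilde F_k(f)=\int(Q_k-\kappa\varphi)\,e^{-yf}d\mu,\qquad\widetilde F=\max_k\widetilde F_k.$$

The same amount is subtracted from every $F_k$, so the worst sources are unchanged. Since $\int e^{-yf}d\mu=\sum_kF_k\le pF$, we have $F/2\le\widetilde F\le F$. The key inequality is the following.

**Lemma 1.** *In either regime, let $f$ be a Q-ensemble and $w=e^{-yf}$. Let $a\in\mathbb R_+^p$ satisfy $\sum_ka_k=p$, and let $u_1,\dots,u_p\colon\mathcal X\to[-1,1]$. Assume that, whenever $a_k>0$, we have $F_k(f)\ge F(f)/2$ and $u_k$ satisfies (2). Then*

$$\sum_ka_k\int w\,(Q_k-\kappa\varphi)\Big(\sum_la_lQ_lu_l\Big)d\mu\ \ge\ \frac\beta4F(f).$$

The lemma implies that, over any short window of rounds, at least one selected source improves. An induction adapted from Robinson (1951) turns this into a decrease of the maximum.

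**Theorem 3.** *Let $\Phi=\exp$ and assume $\mathrm{WL}(\epsilon)$ in regime (I) or (II). There is $\eta_0\ge(\beta/p)^{O(p)}$, depending only on $p$ and $\beta$, such that MultiBoost with any constant step $\eta\in(0,\eta_0]$ satisfies, for all $t$,*

$$\max_k\mathcal L(\mathcal D_k,f_t)\le F(f_t)\le3\exp\Big(-\frac{\beta\eta t}{64p^2}\Big).$$

*For a fixed problem, step size and $t$, the iterate of the sample version satisfies the same bound with probability tending to one as $\min_km_k\to\infty$.*

Let $\epsilon^*(p)$ be the supremum of the $\epsilon<1/2$ such that, on every problem satisfying $\mathrm{WL}(\epsilon)$, some step sizes drive the worst-source error of MultiBoost with the exponential loss to zero. Theorems 2 and 3 give the following.

**Corollary 1.** *For all $p\ge2$, $\frac1{p+1}\le\epsilon^*(p)\le\frac1p$. For $p\ge10^{12}$, $\epsilon^*(p)=\frac1p$.*

The equality needs some restriction on $p$. Appendix D shows that $\epsilon^*(p)\le(3-\sqrt p)/4<1/p$ for $p\in\{2,3\}$.

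## 4 Conclusion

In the worst case, the selection rule of MultiBoost tolerates about $1/\epsilon$ sources when the weak learners have error $\epsilon$. No step-size rule or finer analysis can change this.

The limitation belongs to the selection rule. Our lower bounds do not apply to Q-ensembles in general, or to the sum and softmax variants of Cortes et al. (2021, Appendix D) run with their full gradients. Indeed, $\sum_lF_l$ decreases along $Q_kh$ at rate $\mathbb E_{\mathcal D_k}[w\,yh]$, which is the score (1) without the extra factor $Q_k$.

Two questions remain open: the exact value of $\epsilon^*(p)$ for moderate $p$, and whether Theorem 3 holds with a step size that is only polynomially small.

## Contents of Appendix

- A. Further discussion of previous work
- B. Proofs of Proposition 1 and Theorem 1, part 2
- C. Proof of Theorem 1, part 1
- D. Proof of Theorem 2
- E. Proof of Lemma 1
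- F. Proof of Theorem 3

## A Further discussion of previous work

The scenario, the Q-ensembles and the algorithm are due to Cortes et al. (2021), who also point out that coordinate descent may stall on $F$. Weighting predictors by domain probabilities comes from multiple-source adaptation (Mansour et al., 2008; Hoffman et al., 2018), where an accurate predictor for each source is given in advance.

For one source, the convergence of boosting is well understood (Telgarsky, 2012; Mukherjee et al., 2013), as is the generalization of AdaBoost (Høgsgaard, 2026). These convergence proofs use a smooth objective whose own gradient guides the weak learner, a structure that MultiBoost lacks. The lower bound of Long and Servedio (2010) uses label noise to make the minimizer of a convex objective inaccurate. Our examples have no noise, and minimizing $F$ would classify them perfectly.

Several methods address worst-group objectives. Piratla et al. (2022) favor groups whose gradients also help the other groups, and prove convergence to a stationary point of the average loss. Pereira et al. (2025) apply primal-dual gradient boosting to a Lagrangian. The multi-group learners of Tosh and Hsu (2022) and Zhang et al. (2026) update one group at a time, but their updates are gated by indicators, which equal their own squares. None of these analyses covers the score (1).

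We borrow two arguments. Appendix C passes from a positive quadratic form to a common descent direction by a standard use of the minimax theorem. The induction on the number of selected sources in Appendix F follows Robinson's (1951) proof that fictitious play converges. That induction causes the exponential dependence of $\eta_0$ on $p$. For fictitious play with adversarial tie-breaking, a dependence of this kind is unavoidable (Daskalakis and Pan, 2014).

## B Proofs of Proposition 1 and Theorem 1, part 2

We first describe a construction used in all our lower bounds.

**Construction.** Fix a rational $\epsilon'=d/n\in(0,\epsilon]$, a finite set of *regions* containing $[p]$, and distributions $P_1,\dots,P_p$ on the regions. A point is a triple $x=(j,i,y)$, where $j$ is a region, $i\in\mathbb Z_n$, and $y\in\{-1,+1\}$ is the label. Under $\mathcal D_k$ the three coordinates are independent, $j\sim P_k$, and $i$ and $y$ are uniform. Thus $Q_k$ depends only on the region, and $Q_k(j)=P_k(j)/\sum_lP_l(j)$.

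For $k\in[p]$ and $r\in\mathbb Z_n$, define binary features

$$b_k(x)=\begin{cases}y&\text{if }j=k,\\-y&\text{otherwise,}\end{cases}\qquad g_r(x)=\begin{cases}-y&\text{if }i\in\{r+1,\dots,r+d\},\\y&\text{otherwise.}\end{cases}$$

Let $\mathcal H_k=\{\pm1,\pm b_k\}\cup\{\pm g_r:r\in\mathbb Z_n\}$. At every point, $\frac1n\sum_ryg_r=1-2\epsilon'$. Hence, under any distribution, some $g_r$ has error at most $\epsilon'$, and $\mathrm{WL}(\epsilon)$ holds.

Suppose that $f$ is a combination of the functions $Q_lb_l$. Then $w$ takes a single value $w_j$ on each region $j$. Put

$$N_k=\sum_jP_k(j)Q_k(j)w_j,\qquad e_k=\frac1{N_k}\sum_{j\ne k}P_k(j)Q_k(j)w_j.$$

The scores are

$$G_k(f,\pm b_k)=\pm(1-2e_k)N_k,\qquad G_k(f,\pm g_r)=\pm(1-2\epsilon')N_k,\qquad G_k(f,\pm1)=0. \tag{3}$$

In particular, $b_k$ is the unique best response whenever $e_k<\epsilon'$.

For the two proofs below, the regions are $0,1,\dots,p$, with $P_k(0)=\theta$ and $P_k(k)=1-\theta$. Then $Q_k(0)=1/p$ and $Q_k(k)=1$. At $f=0$,

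$$e_k=\frac{\theta/p}{1-\theta+\theta/p}\le\theta.$$

*Proof of Proposition 1.* Choose $\theta\in(0,\epsilon')$, so that $b_k$ is the unique best response at $f=0$. For $l\ne k$ and $\eta>0$,

$$F_l(\eta Q_kb_k)=(1-\theta)\Phi(0)+\theta\,\Phi(\eta/p)>\Phi(0)=F(0).\qquad\square$$

*Proof of Theorem 1, part 2.* Choose $\theta=1/2$ and $\epsilon'>\frac1{p+1}$. At $f=0$ we have $e_k=\frac1{p+1}$, so $b_k$ is the unique best response. Let $\bar a>0$ be the mean of $a$, and choose $l$ with $a_l\le\bar a$. Since $\Phi$ is increasing and strictly convex,

$$F_l\Big(\sum_ka_kQ_kb_k\Big)=\frac{\Phi(-a_l)+\Phi(\bar a)}2\ge\frac{\Phi(-\bar a)+\Phi(\bar a)}2>\Phi(0).\qquad\square$$

## C Proof of Theorem 1, part 1

We begin with notation that is also used in Appendix E. Let $a\in\mathbb R_+^p$, and let $u_k\colon\mathcal X\to[-1,1]$ satisfy (2) whenever $a_k>0$. Given $x$, draw independent Bernoulli variables $\sigma_k$ with means $(1-u_k(x))/2$. We say that source $k$ is *wrong* if $\sigma_k=1$. Write

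$$\langle Y\rangle=\frac1{F(f)}\int w\,\mathbb E_\sigma[Y]\,d\mu,\qquad\|Y\|=\langle Y^2\rangle^{1/2},$$

and define

$$v_k=a_kQ_k,\qquad R=\sum_kv_k(1-\sigma_k),\qquad W=\sum_kv_k\sigma_k,\qquad S=R+W=\sum_kv_k,$$

$$T=\sum_k\|v_k\|^2,\qquad O=\sum_k\|v_k\sigma_k\|^2,\qquad C=R^2-\sum_kv_k^2(1-\sigma_k)\ge0.$$

Condition (2) reads $\|v_k\sigma_k\|^2\le\epsilon\|v_k\|^2$, so $O\le\epsilon T$. Since $\mathbb E_\sigma[R-W]=\sum_lv_lu_l$, we have

$$\Gamma:=\Big\langle S\sum_lv_lu_l\Big\rangle=\langle R^2-W^2\rangle=\langle C\rangle+T-O-\|W\|^2. \tag{4}$$

By the Cauchy–Schwarz inequality, $\|W\|^2\le pO$. Therefore

$$\Gamma\ge T-(p+1)O\ge\big(1-(p+1)\epsilon\big)T. \tag{5}$$

*Proof of Theorem 1, part 1.* For $k,l\in\mathcal K(f)$, let $M_{kl}=\int wQ_kQ_l\,yh_l\,d\mu$. The directional derivative of $F$ along $\sum_la_lQ_lh_l$ is $-\min_{k\in\mathcal K(f)}(Ma)_k$.

Apply (5) with $u_k=yh_k$. It shows that $a^\top Ma=F(f)\Gamma>0$ for every probability vector $a$ on $\mathcal K(f)$. By the minimax theorem and compactness, with $a$ and $\pi$ ranging over such vectors,

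$$\max_a\min_k(Ma)_k=\min_\pi\max_a\pi^\top Ma\ge\min_\pi\pi^\top M\pi>0.\qquad\square$$

## D Proof of Theorem 2

*Proof.* We use the construction of Appendix B with $\epsilon'\in(1/p,\epsilon]$ and regions $1,\dots,p$. Let

$$P_k(k)=q,\qquad P_k(j)=s:=\frac{1-q}{p-1}\quad(j\ne k).$$

Since $\sum_kP_k(j)=1$, we have $Q_k(j)=P_k(j)$. Define

$$e(q,\xi)=\frac{(p-1)s^2}{(1-10\xi)q^2+(p-1)s^2}.$$

As $e(\frac12,0)=\frac1p<\epsilon'$, we can fix $q\in(0.49,\frac12)$ and $\xi\in(0,\frac1{20}]$ with

$$e(q,\xi)+\xi<\epsilon'. \tag{6}$$

Since $p\ge3$, we have $s<0.255$, and so $q-s>1/5$.

We treat both versions of the algorithm together by assuming that it uses distributions $\widehat{\mathcal D}_k$ with

$$|\widehat{\mathcal D}_k(x)-\mathcal D_k(x)|\le\xi\,\mathcal D_k(x)\quad\text{for all }k\text{ and }x. \tag{7}$$

This is trivial for the population version. For the sample version, $\mathcal X$ is finite and every $\mathcal D_k(x)$ is positive. Hoeffding's inequality and a union bound therefore give (7) with probability at least $1-\delta$ under the stated condition on the $m_k$. This event does not depend on the step sizes.

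**Only the classifiers $b_k$ are selected.** Suppose that $f=\sum_lA_lQ_lb_l$ with $A_l\ge0$, as is the case initially. The margin on region $j$ is

$$M_j=qA_j-s\sum_{l\ne j}A_l.$$

Let $\phi_j=\Phi(-M_j)$, $\phi_*=\max_j\phi_j$ and $w_*=\max_jw_j$. Both maxima are attained on a region of smallest margin. We have

$$F_k(f)=(q-s)\phi_k+s\sum_j\phi_j.$$

By (7), the loss computed by the algorithm is within $\xi\phi_*$ of this value. The selected source $k$ therefore satisfies $(q-s)(\phi_*-\phi_k)\le2\xi\phi_*$, which gives

$$\phi_k\ge(1-10\xi)\phi_*. \tag{8}$$

The ratio $\Phi'/\Phi$ is non-increasing: it equals $1$ for the exponential loss and $(1-e^{-\Phi})/\Phi$ for the logistic loss. Hence $w_k/w_*\ge\phi_k/\phi_*\ge1-10\xi$, and so $e_k\le e(q,\xi)$.

By (3) and (6), the score of $b_k$ exceeds that of every other member of $\mathcal H_k$ by more than $2\xi N_k$. By (7), each computed score is within $\xi N_k$ of its true value. The algorithm thus selects $b_k$. By induction, every iterate has the assumed form, whatever the step sizes.

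**Part 1.** Summing the margins gives

$$\sum_jM_j=-(1-2q)\sum_lA_l\le0. \tag{9}$$

Some region $j$ thus has $M_j\le0$, and $\mathcal L(\mathcal D_j,f)\ge q>0.49$.

**Part 2.** After $t$ rounds, $\sum_lA_l=\eta_1+\dots+\eta_t$, which tends to infinity. By (9), $\phi_*\to\infty$. By (8), the margin $M_k$ of the selected source, just before its update, tends to $-\infty$.

Fix $B>0$. The steps are bounded, so after some round $t_0$ the selected source $k$ has $M_k\le-B$ even after its update. A margin $M_j$ can increase only when $j$ is selected. If $j$ is selected after $t_0$, then $M_j\le-B$ from that round on. If it is not, then $M_j$ decreases by $s\eta_t$ at every round after $t_0$ and tends to $-\infty$. As $B$ is arbitrary, every margin tends to $-\infty$. $\square$

**A common hypothesis set.** The proof also applies when all sources use the set $\{b_1,\dots,b_p\}\cup\{g_r:r\in\mathbb Z_n\}$. For the selected source $k$ and $l\ne k$, we have $G_k(f,b_l)\le s^2w_*-q^2w_k<0$, because $w_k\ge w_*/2$.

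**Two or three sources.** For $p\in\{2,3\}$, take $q=1/\sqrt p$, for which $q-s>1/5$ still holds. Let $yb_k$ equal $\rho\in(0,\sqrt p-1)$, instead of $1$, on region $k$. The factor $1-2q$ in (9) becomes $1-q-\rho q>0$. The bound on $e_k$ becomes

$$\frac{(1-10\xi)q^2(1-\rho)/2+(p-1)s^2}{(1-10\xi)q^2+(p-1)s^2},$$

which tends to $(3-\sqrt p)/4$ as $\xi\to0$ and $\rho\to\sqrt p-1$. The rest of the proof is unchanged. With these real-valued base classifiers, both conclusions of Theorem 2 therefore hold for every $\epsilon>(3-\sqrt p)/4$.

## E Proof of Lemma 1

*Proof.* We use the notation of Appendix C. The claim is that

$$J:=\Gamma-p\kappa\,\langle\varphi\,(R-W)\rangle\ge\beta/4.$$

We have $\langle Q_k\rangle=F_k(f)/F(f)$. This is at most $1$ for all $k$, and at least $1/2$ when $a_k>0$. With the Cauchy–Schwarz inequality, it follows that

$$\langle1\rangle\le p,\qquad\frac p2\le\langle S\rangle\le p,\qquad\frac{a_k}{2\sqrt p}\le\|v_k\|\le a_k,\qquad T\ge\frac1{4p}\sum_ka_k^2\ge\frac14. \tag{10}$$

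In regime (I), the claim follows from (5) and (10).

Consider regime (II), where $p\kappa=8/p$. By (10), $J\ge\Gamma-8$, so we may assume that $\Gamma<9$.

**Step 1: the weights $a_k$ are not too unbalanced.** We have

$$\frac p4\le\frac{\langle S\rangle^2}{\langle1\rangle}\le\langle S^2\rangle\le2\langle R^2+W^2\rangle=2\Gamma+4\|W\|^2,$$

so $\|W\|^2\ge p/25$. Since $\|W\|^2\le pO$, this gives $O\ge1/25$.

Let $\nu=\frac1p\sum_k\|v_k\|$, which is at most $1$ by (10). The triangle inequality and $\epsilon<1/p$ give $\|W\|\le\sum_k\|v_k\sigma_k\|\le\nu\sqrt p$. Thus $\nu\ge1/5$, and by (4),

$$9>\Gamma\ge\Big(1-\frac1p\Big)T-p\nu^2=\Big(1-\frac1p\Big)\sum_k(\|v_k\|-\nu)^2-\nu^2.$$

Hence $\sum_k(\|v_k\|-\nu)^2\le11$. In particular $\|v_k\|\le5$ for every $k$.

Let $Z=\{k:a_k<1/20\}$ and $z=|Z|$. Each $k\in Z$ contributes at least $(3/20)^2$ to the last sum. Together with (10), we obtain

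$$\max_ka_k\le10\sqrt p,\qquad z\le500. \tag{11}$$

**Step 2: each source in $Z$ creates slack.** Let $N=[p]\setminus Z$ and $n=p-z$, so that $n-1\ge p/2$. Split $W=W_N+W_Z$ according to these two sets, and define

$$V=\max\Big\{0,\ W_N^2-(n-1)\sum_{k\in N}v_k^2\sigma_k\Big\}.$$

Then $\|W_N\|^2\le(n-1)O+\langle V\rangle$. Also, $\|W_Z\|\le\sum_{k\in Z}\|v_k\|/\sqrt p\le z/(20\sqrt p)$. Using $\|W\|\le\sqrt{pO}$ and $\sqrt O\ge1/5$, we get

$$\|W\|^2-\|W_N\|^2\le2\|W\|\,\|W_Z\|\le\frac{z\sqrt O}{10}\le\frac{zO}2.$$

It follows that

$$\|W\|^2\le(p-1)O-\frac{zO}2+\langle V\rangle\le(p-1)O-\frac z{50}+\langle V\rangle.$$

Substitute this in (4), and use $T-pO\ge\beta T$ and $C\ge0$:

$$J\ge\beta T+\Big[\frac z{50}-\langle(1-\varphi)V\rangle\Big]+\Big\langle\varphi\Big(C-V-\frac8p(R-W)\Big)\Big\rangle. \tag{12}$$

Since $T\ge1/4$, it remains to show that the last two terms are non-negative.

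**Step 3: the points with $V>0$.** Fix $(x,\sigma)$ with $V>0$. By the Cauchy–Schwarz inequality, all $n$ sources in $N$ are wrong. Thus $W_N=\sum_Nv_k$ and

$$\frac{W_N^2}n\le\sum_Nv_k^2<\frac{W_N^2}{n-1}. \tag{13}$$

We have $(\sum_k\sqrt{v_k})^2\le(\sum_ka_k)(\sum_kQ_k)=p$. Hölder's inequality then gives

$$W_N^3\le\Big(\sum_N\sqrt{v_k}\Big)^2\sum_Nv_k^2\le\frac{p\,W_N^2}{n-1},$$

so $W_N\le2$. The first inequality in (13) now yields

$$V\le\frac{W_N^2}n\le\frac{4W_N}p\le\min\Big\{\frac{4S}p,\frac8p\Big\}. \tag{14}$$

For $k\in N$, apply the Cauchy–Schwarz inequality to the other $n-1$ terms and use (13). This gives $(n-1)v_k^2+(W_N-v_k)^2<W_N^2$. Hence $v_k<2W_N/n\le8/p$, and $Q_k\le20v_k\le160/p$.

If moreover $\varphi=0$, then some source has $Q_k>400/p$, and it must belong to $Z$. By Markov's inequality and $\langle Q_k\rangle\le1$, such points have mass at most $zp/400$ under $\langle\cdot\rangle$. By (14),

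$$\langle(1-\varphi)V\rangle\le\frac8p\cdot\frac{zp}{400}=\frac z{50}.$$

The second term of (12) is therefore non-negative.

**Step 4: the points with $\varphi=1$.** At such a point, (11) and $p\ge10^{12}$ give

$$\sum_{k\in Z}Q_k\le\frac14,\qquad S\ge\sum_Nv_k\ge\frac3{80},\qquad\max_kv_k\le\frac{4000}{\sqrt p}\le\frac S4.$$

We check that $C-V-\frac8p(R-W)\ge0$ in each of three cases.

- If $V>0$, all sources in $N$ are wrong, so $R\le1/80$ and $W\ge3/80$. Then $W-R\ge S/2$, and $\frac8p(W-R)\ge V$ by (14).
- If $V=0$ and $R\le W$, the claim follows from $C\ge0$.
- If $V=0$ and $R>W$, then $C\ge R(R-\max_kv_k)\ge RS/4\ge\frac8pR$.

The last term of (12) is thus non-negative, which completes the proof. $\square$

## F Proof of Theorem 3

*Proof.* We prove the bound for every *admissible run*, meaning a run that selects at each round some worst source and some best response of that source. Set

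$$c=\frac\beta{16p^2},\qquad\tau_0=\frac\beta{32p^2},\qquad\psi(t)=\frac1\eta\log\widetilde F(f_t).$$

A *window* is a sequence of rounds $t+1,\dots,t+n$ with $\tau:=n\eta\le\tau_0$. Its *increment* is $\psi(t+n)-\psi(t)$.

**Step 1: some selected source improves.** Fix a non-empty window, and let $w=e^{-yf_t}$. Throughout the window, all weights stay within a factor $e^{\pm\tau}$ of $w$. Every source $k$ selected in the window thus satisfies

$$F_k(f_t)\ge e^{-2\tau}F(f_t)\ge F(f_t)/2.$$

Likewise, every selected classifier satisfies (2) for the weights $w$, with $\epsilon e^{2\tau}$ in place of $\epsilon$. The gap corresponding to this larger error is at least $\beta-4\tau\ge\beta/2$.

Suppose that source $k$ is selected $n_k$ times. Let $a_k=pn_k/n$, and let $u_k$ be the average of $yh$ over its selected classifiers, with $u_k=0$ if $n_k=0$. Then

$$y(f_{t+n}-f_t)=\frac\tau p\sum_la_lQ_lu_l,$$

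and this quantity is at most $\tau$ in absolute value.

We have $|e^{-u}-1+u|\le u^2$ for $|u|\le1$, and $\int w\,|Q_k-\kappa\varphi|\,d\mu\le2F(f_t)$. Lemma 1, applied with error $\epsilon e^{2\tau}$, therefore gives

$$\sum_k\frac{a_k}p\Big[\widetilde F_k(f_{t+n})-\widetilde F_k(f_t)\Big]\le\Big(-\frac{\beta\tau}{8p^2}+2\tau^2\Big)F(f_t)\le-c\tau F(f_t).$$

Since $\widetilde F_k\le\widetilde F\le F$, some source $k$ selected in the window satisfies

$$\widetilde F_k(f_{t+n})\le e^{-c\tau}\widetilde F(f_t). \tag{15}$$

**Step 2: a recently selected source is nearly worst.** Suppose that $k$ is selected in one of the last $L\le n$ rounds of the window. At $f_{t+n}$ we then have $F_k\ge e^{-2L\eta}F$, and so

$$\widetilde F-\widetilde F_k=F-F_k\le2L\eta F\le4L\eta\widetilde F.$$

As $4L\eta\le1/2$, this implies $\widetilde F\le e^{8L\eta}\widetilde F_k$ at $f_{t+n}$. Combining it with (15) proves the following statement for every integer $L\ge1$.

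> $(\ast)$ If every source selected in a window of length $n$ is selected in its last $\min\{L,n\}$ rounds, then the increment is at most $-cn+8L$.

**Step 3: induction on the number of sources.** For $j\in[p]$, define

$$\Lambda=\lceil16p/c\rceil,\qquad L_j=\Lambda^{j-1},\qquad c_j=c-\frac{8(j-1)}\Lambda\ge\frac c2.$$

We claim that a window of length $n$ in which at most $j$ distinct sources are selected has increment at most $-c_jn+8L_j$. For $j=1$, this is $(\ast)$ with $L=1$.

Let $j>1$. Remove blocks of $L_j$ rounds from the end of the window, for as long as at least $L_j$ rounds remain and the last $L_j$ of them involve fewer than $j$ sources. By induction, each removed block has increment at most

$$-c_{j-1}L_j+8L_{j-1}=-c_jL_j.$$

Let $n'$ be the length of the remaining window. Either $n'<L_j$, or all $j$ sources appear in its last $L_j$ rounds. In both cases, $(\ast)$ bounds its increment by $-cn'+8L_j$. Summing the increments proves the claim.

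**Step 4: the rate.** Let $n_0=\lceil32L_p/c\rceil$ and $\eta_0=\tau_0/n_0$, so that $\eta_0\ge(\beta/p)^{O(p)}$. For $\eta\le\eta_0$, any $n\le n_0$ consecutive rounds form a window, whose increment is at most $-cn/2+8L_p$. For $n=n_0$, this is at most $-cn_0/4$.

Splitting the first $t$ rounds into windows of length $n_0$ and one shorter window gives

$$\psi(t)\le\psi(0)-\frac{ct}4+8L_p.$$

Since $\widetilde F(f_0)\le1$ and $8L_p\eta\le c\tau_0/4\le\log\frac32$, we conclude that

$$F(f_t)\le2\widetilde F(f_t)\le3e^{-c\eta t/4}=3\exp\Big(-\frac{\beta\eta t}{64p^2}\Big).$$

The exponential loss dominates the zero-one loss, so this also bounds the error on every source.

**Step 5: the sample version.** For fixed $\eta$ and $t$, only finitely many Q-ensembles $f$ can be reached in $t$ rounds. By the law of large numbers, with probability tending to one, every strict inequality among the losses $F_k(f)$, or among the scores $G_k(f,h)$, of these ensembles also holds for their empirical versions. On that event, each empirical worst source is a true worst source, and each empirical best response is a true best response. The first $t$ rounds then form an admissible run, and the bound applies. $\square$
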